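# Spectra of Random Contractions with Arbitrary Deviation from Unitarity: Classification of the Microscopic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex eigenvalues of $\hat A=\hat u\sqrt{1-\hat T}$, where $\hat u$ is Haar distributed on $U(N)$ and the deterministic matrix $0\le\hat T\le1$ may depend on $N$ in any way. The spectrum is magnified around an arbitrary point, on a scale that is small compared with the distance of that point from the origin. We prove that every locally finite, non-empty limit as $N\to\infty$ is a determinantal process, and we find all such limits. They are labelled by an entire function of the Laguerre–Pólya class and an interval on which it is positive. The finite-rank kernel of Fyodorov and Sommers corresponds to the polynomial $\det(1-\lambda\hat T)$, and the Ginibre kernel to a Gaussian. For invertible $\hat A$ we give a necessary and sufficient condition for Ginibre statistics. If $\operatorname{Tr}\hat T=o(N)$, this condition in the bulk is $\operatorname{Tr}\hat T^2-(\operatorname{Tr}\hat T)^2/N\to\infty$. The classification also holds for products of any number of independent invertible factors.

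---

A conservative linear system with discrete time is described by one unitary matrix, which acts on the internal state and the incoming signal together. The block $\hat A$ that maps the internal space to itself is a contraction. Its eigenvalues fix the poles of the scattering matrix, that is, the resonances. For a quantized chaotic map with broken time-reversal invariance, Fyodorov and Sommers [1] were led in this way to the ensemble
$$
\hat A=\hat u\sqrt{\hat G},\qquad \hat G=1-\hat T, \tag{1}
$$
with $\hat u$ Haar distributed on $U(N)$. The $M$ non-zero eigenvalues $T_c$ of $\hat T$ are the transmission coefficients of the open channels.

Those authors obtained the joint density of the eigenvalues, which in general is not determinantal. They showed that the correlation functions nevertheless become determinants when $N\to\infty$ with $M$ and the $T_c$ fixed. The same determinants had been found for continuous time by Fyodorov and Khoruzhenko [2].

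Other determinantal laws are known in neighbouring situations. Ginibre statistics [3] appears for many open channels [2] and for truncated unitary matrices with $M$ proportional to $N$ [4]. A further kernel describes almost Hermitian Gaussian matrices [5]; see [6] for reviews. For general $\hat G$ the mean density is known exactly [7]. Its large-$N$ form is the Haagerup–Larsen law [8], established in the single ring theorem [9] and, under regularity assumptions, down to scales slightly above the eigenvalue spacing [10]. Certain special distributions of *random* singular values give exactly determinantal eigenvalues [11]. These works do not say which local laws are possible when nothing is assumed about $\hat T$, nor whether determinants must appear.

Our aim is to answer both questions. Since multiplying $\hat G$ by a constant only rescales the spectrum, we allow any deterministic $\hat G\ge0$. Given a radius $r>0$ and a magnification $L$, we write each non-zero eigenvalue as
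$$
z=r\,e^{\mathrm i\zeta/L},\qquad \zeta=x+\mathrm iy/2,\qquad -\pi L<x\le\pi L, \tag{2}
$$
and denote the resulting point process by $\Xi_N$. Thus $x$ is the position of a resonance and $y$ is its width, measured from the circle $|z|=r$. By rotation invariance it suffices to centre the window on the positive axis.

The quantities $\hat G$, $r$ and $L$ all depend on $N$, and we always assume $L\to\infty$. This assumption cannot be dropped: in a window of fixed size, Forrester and Ipsen [12] found a non-determinantal limit already for $M=1$. We do not treat time-reversal invariant systems or rates of convergence.

The limits are described as follows. The *Laguerre–Pólya class* consists of the non-zero locally uniform limits of real polynomials with only real zeros. Let $\Psi$ belong to this class and be positive on a non-empty open interval $J$. By the Laguerre–Pólya theorem [13], for each $\lambda\in J$
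$$
\frac{\Psi(\lambda+s)}{\Psi(\lambda)}=e^{-cs-\gamma s^2/2}\prod_j(1-\alpha_js)e^{\alpha_js}, \tag{3}
$$
with real $c,\alpha_j$, $\gamma\ge0$ and $\sum\alpha_j^2<\infty$.

Let $w_\lambda$ be the law of $c+\sqrt\gamma\,\xi_0+\sum_j\alpha_j(\xi_j-1)$, where $\xi_0$ is standard normal, the $\xi_j$ are standard exponential, and all are independent. Its moment generating function is the reciprocal of (3). Hence $w_\lambda(dy)=\Psi(\lambda)e^{\lambda y}w(dy)$ for a single measure $w$, determined by
$$
\int e^{\lambda y}\,w(dy)=\frac1{\Psi(\lambda)},\qquad\lambda\in J. \tag{4}
$$
If $\Psi$ is an exponential $Ce^{-c\lambda}$, then $w$ is an atom. Otherwise it has a density.

Put $Y=-\Psi'/\Psi$ on $J$, with $Y=-\infty$ to the left of $J$ and $Y=+\infty$ to the right. This function is non-decreasing. On the region
$$
S=\{\zeta:\ Y(-\infty)<y<Y(+\infty)\} \tag{5}
$$
let $\Xi_{\Psi,J}$ be the point process whose $n$-point correlation measures are
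$$
\det\big[K(\zeta_i,\zeta_j)\big]_{i,j=1}^n\prod_{i=1}^n dx_i\,w(dy_i),\qquad
K(\zeta,\zeta')=\frac1{2\pi}\int_J\Psi(\lambda)\,e^{-\mathrm i\lambda(\zeta-\overline{\zeta'})}\,d\lambda . \tag{6}
$$
Its existence will follow from the proofs.

We call the pair $(\Psi,J)$ *admissible* unless $\Psi$ is an exponential and $J$ is unbounded. For an admissible pair, $S$ is the plane or a half-plane, and it carries the measure $dx\,w(dy)$. The familiar laws are special cases:

| $\Psi(\lambda)$ | $J$ | Process |
|---|---|---|
| $1$ | bounded | sine process on a line |
| $\prod_{c\le M}(1-T_c\lambda)$ | $(0,1)$ | finitely many channels [1, 2] |
| $e^{-\gamma\lambda^2/2}$ | bounded | weak non-Hermiticity [5] |
| $e^{-\lambda^2/2}$ | $(0,\infty)$ | Ginibre edge |
| $e^{-\lambda^2/2}$ | $\mathbb R$ | Ginibre bulk, of density $1/\pi$ in $\zeta$ |
| $\lambda^M$ | $(0,\infty)$ | hyperbolic processes [14], in a half-plane |

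We shall show that all admissible pairs occur, and that there are no other locally finite, non-empty limits (Theorem 3). The parameters in (3) are those of Schoenberg's Pólya frequency functions [13], which also label the ergodic unitarily invariant measures on infinite Hermitian matrices [15]. The main new tool is a two-sided inequality valid for every $N$ and every $\hat G>0$ (Lemma 3). It replaces saddle-point analysis, which is why no regularity is needed.

We begin at finite $N$. Unless stated otherwise, the eigenvalues $g_1,\dots,g_N$ of $\hat G$ are positive. Let $d_k$ be the leading principal $k\times k$ minor of $\hat U^\dagger\hat G\hat U$, with $\hat U$ Haar distributed. Put $d_0=1$ and $W_k=\ln(d_{k-1}/d_k)$. These variables are bounded. The Gelfand–Naimark formula [16] states that, for distinct $g_j$ and distinct complex $s_k$,
$$
\mathbb E\exp\sum_{k=1}^N(s_k-k)W_k=\frac{\det(g_j^{-s_k})}{\det(g_j^{-k})}\prod_{k<l}\frac{l-k}{s_l-s_k}. \tag{7}
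$$
The right side is symmetric in the $s_k$. Therefore the measure
$$
h(d\omega)=e^{-\sum_k k\omega_k}\,\mathbb P(W\in d\omega)
$$
is invariant under permutations of the coordinates. By continuity this holds for all $\hat G>0$. The joint density of [1] can be written in the following form.

**Lemma 1.** *The eigenvalues $z_j=e^{-\omega_j/2+\mathrm i\phi_j}$ of $\hat A$, listed in random order, have the law*
$$
\frac1{N!}\,\big|\det(z_j^{-k})_{j,k=1}^N\big|^2\;h(d\omega)\prod_{j=1}^N\frac{d\phi_j}{2\pi}. \tag{8}
$$

*Proof.* Consider first a matrix with a bi-unitarily invariant density $f$, compactly supported in $GL_N(\mathbb C)$. Put $\tilde f(z)=\int f(\operatorname{diag}z+\hat R)\,d\hat R$, integrating over strictly upper triangular $\hat R$. This function does not depend on the phases of the $z_k$.

By the Schur decomposition, the eigenvalue density is a constant times $\prod_{j<k}|z_j-z_k|^2\tilde f(z)$. By the QR decomposition, the diagonal of the triangular factor, supplied with independent uniform phases, has density equal to a constant times $\prod_k|z_k|^{2(N-k)}\tilde f(z)$. The squared moduli of these diagonal entries are $d_k/d_{k-1}$. Both constants depend only on $N$. Comparing the two densities gives (8) up to such a constant.

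Now let the squared singular values concentrate at $g_1,\dots,g_N$. Both sides converge weakly. The case $\hat G=1$ fixes the constant. ∎

Integrating (8) over all phases shows that the moduli $|z_j|^2$ and the numbers $e^{-W_k}$ have the same law as unordered collections. This is the mechanism behind the results of Kostlan and of Dedieu and Shub [17].

Next, expand the determinant in (8) along the rows $j\le n$ and integrate over the remaining phases. The cross terms vanish, and the symmetry of $h$ gives
$$
\mathbb E\sum_{j_1,\dots,j_n\ \mathrm{distinct}}f(z_{j_1},\dots,z_{j_n})
=\frac1{n!}\sum_{k_1,\dots,k_n\ \mathrm{distinct}}\mathbb E\int f(z_1,\dots,z_n)\,\big|\det(z_i^{\,k_i-k_j})\big|^2\prod_{i=1}^n\frac{d\phi_i}{2\pi}, \tag{9}
$$
where on the right $z_i=e^{-W_{k_i}/2+\mathrm i\phi_i}$.

The squared determinant in (9) is at most $n!\sum_\sigma\exp\sum_i(k_{\sigma(i)}-k_i)W_{k_i}$, with $\sigma$ running over permutations. Using the symmetry of $h$ again, we get, for any phases and any interval $I$,
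$$
\mathbb E\Big[\big|\det(z_i^{\,k_i-k_j})\big|^2;\ W_{k_1},\dots,W_{k_n}\in I\Big]\le(n!)^2\,\mathbb P(W_{k_1},\dots,W_{k_n}\in I)\le(n!)^2\prod_i\mathbb P(W_{k_i}\in I)^{1/n}. \tag{10}
$$
We record one more consequence of the expansion, with $n=2$ and the inequality $|a-b|^2\le2|a|^2+2|b|^2$. Given all the moduli, each phase is uniform, and the joint density of any two phases is at most twice the uniform density.

By (9) we need the joint law of $n$ of the variables $W_k$. It can be expressed through the functions
$$
H(s,k)=\mathbb E\,e^{(s-k)W_k}.
$$
The identity is of Giambelli type. Formulas of this kind were used by Gorin and Sun [18] for singular values of matrix products.

**Lemma 2.** *If $k_1,\dots,k_n\in\{1,\dots,N\}$ and $s_1,\dots,s_n$ are $2n$ distinct numbers, then*
$$
\mathbb E\exp\sum_{i=1}^n(s_i-k_i)W_{k_i}=\frac{\det\big[H(s_i,k_j)/(s_i-k_j)\big]}{\det\big[1/(s_i-k_j)\big]}. \tag{11}
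$$

*Proof.* By continuity we may take the $g_j$ distinct and the $s_i$ non-integer. Define $c_k(s)$ by requiring $g_j^{-s}=\sum_{k=1}^Nc_k(s)g_j^{-k}$ for all $j$. Let $\ell_k(s)$ be the Lagrange basis polynomials for the nodes $1,\dots,N$.

Replacing the exponents $k_i$ by $s_i$ multiplies $\det(g_j^{-k})$ by $\det[c_{k_j}(s_i)]$. It multiplies the Vandermonde determinant of the exponents by $\det[\ell_{k_j}(s_i)]$. By (7), the left side of (11) is the ratio of these two factors. For $n=1$ this says $c_k(s)=\ell_k(s)H(s,k)$. Finally, $(s-k)\ell_k(s)$ is a function of $s$ times a function of $k$, and such factors cancel in the ratio. ∎

Let $e_k$ be the elementary symmetric functions of $g_1,\dots,g_N$, and let $e_k^{(i)}$ be those with $g_i$ omitted. Put
$$
Q(t)=\prod_i(1+g_it),\qquad E_k=e_k\Big/\binom Nk,\qquad \mu_k=\ln\frac{E_{k-1}}{E_k}. \tag{12}
$$
By Newton's inequalities, $\mu_1\le\dots\le\mu_N$. If $f_k$ denotes the elementary symmetric functions with both $g_i$ and $g_j$ omitted, then
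$$
e_k^{(j)}e_{k-1}^{(i)}-e_k^{(i)}e_{k-1}^{(j)}=(g_i-g_j)(f_{k-1}^2-f_kf_{k-2}). \tag{13}
$$
The last factor is non-negative. So, as $i$ varies, the ratio $e_k^{(i)}/e_{k-1}^{(i)}$ is a non-increasing function of $g_i$.

**Lemma 3.** *For all integers $1\le k,l\le N$,*
$$
H(l,k)=\frac{E_k}{E_l}\,C(l,k),\qquad\text{where }\ln C(l,k)\text{ lies between }0\text{ and }\mu_k-\mu_l. \tag{14}
$$

*Proof.* Let $\Pi_k(t)=Q(t)^{-1}\sum_{j\ge k}e_jt^j$. This is the probability of at least $k$ successes in independent trials with success probabilities $g_it/(1+g_it)$. As a function of $t$ it is a distribution function on $(0,\infty)$. Differentiating with respect to each success probability gives
$$
\Pi_k'(t)=\frac{ke_k\,t^{k-1}}{Q(t)}\,F_k(t),\qquad F_k(t)=\sum_i\frac{g_ie_{k-1}^{(i)}}{ke_k}\,\frac1{1+g_it}. \tag{15}
$$

If $g$ is one of the $g_j$, then $Q(-1/g)=0$. Dividing $Q(t)-Q(-1/g)$ by $t+1/g$, we obtain
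$$
\frac1{1+gt}=\sum_{k=1}^N(-1)^{k-1}g^{-k}\,t^{-k}\,\Pi_k(t).
$$
For $0<s<1$, insert this in $g^{-s}=\frac{\sin\pi s}\pi\int_0^\infty\frac{t^{s-1}}{1+gt}\,dt$ and integrate by parts. For distinct $g_j$ this shows that $c_k(s)$, and hence $H(s,k)$, equals $\int t^{s-k}d\Pi_k$ times a factor independent of $\hat G$. The statement about $H$ extends by continuity to all $\hat G>0$. Since $H=1$ for $\hat G=1$,
$$
H(s,k)\int_0^\infty t^{s-k}\,d\Pi_k^0(t)=\int_0^\infty t^{s-k}\,d\Pi_k(t), \tag{16}
$$
where $\Pi_k^0$ corresponds to $\hat G=1$. By (15) both integrals are analytic for $0<\operatorname{Re}s<N+1$, so (16) holds in that strip.

At $s=l$ we have $t^{l-k}d\Pi_k=\frac{ke_k}{le_l}\frac{F_k}{F_l}\,d\Pi_l$, and $F_k=F_l$ when $\hat G=1$. Therefore
$$
C(l,k)=\int_0^\infty\frac{F_k(t)}{F_l(t)}\,d\Pi_l(t).
$$

The function $F_k(t)$ is the average of the decreasing function $1/(1+gt)$ with weights proportional to $g_ie_{k-1}^{(i)}$. Also
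$$
e^{-\mu_k}F_k(t)=\sum_i\frac{e_{k-1}^{(i)}}{(N-k+1)e_{k-1}}\,\frac{g_i}{1+g_it}
$$
is the average of an increasing function of $g$ with weights proportional to $e_{k-1}^{(i)}$.

By (13), passing from $k$ to $k+1$ multiplies both systems of weights by a non-increasing function of $g_i$. By Chebyshev's correlation inequality, $F_k$ is non-decreasing in $k$, while $e^{-\mu_k}F_k$ is non-increasing. Hence $F_k/F_l$ lies between $1$ and $e^{\mu_k-\mu_l}$. ∎

The numbers $\mu_k$ can be replaced by a more explicit function. For $0<\kappa<N$, define $t=t(\kappa)>0$ and $\mu(\kappa)$ by
$$
\theta_i=\frac{g_it}{1+g_it},\qquad\sum_i\theta_i=\kappa,\qquad\mu(\kappa)=\ln\frac{t\,(N-\kappa)}\kappa . \tag{17}
$$
This is the Haagerup–Larsen formula [8] applied to $\hat G$ itself. It predicts $\kappa$ eigenvalues outside the circle $|z|^2=e^{-\mu(\kappa)}$. The function extends continuously to the endpoints, with $\mu(0)=\mu_1$ and $\mu(N)=\mu_N$. Put
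$$
V=\sum_i\theta_i(1-\theta_i),\qquad D=\sum_i(\theta_i-\kappa/N)^2 .
$$
Then $d\kappa/d\ln t=V$ and $V+D=\kappa(N-\kappa)/N$, so that
$$
\mu'(\kappa)=\frac1V-\frac1{V+D}=\frac D{V(V+D)}\ge0. \tag{18}
$$

The next lemma is close to inequalities of Jogdeo and Samuels for independent trials [19]. An asymptotic counterpart is the convergence of the finite $S$-transform [20].

**Lemma 4.** *For $1\le k\le N$ one has $\mu(k-1)\le\mu_k\le\mu(k)$.*

*Proof.* Let $1\le k\le N-1$, $t=t(k)$ and $\delta_i=te_k^{(i)}-e_{k-1}^{(i)}$. From $e_k=e_k^{(i)}+g_ie_{k-1}^{(i)}$ we get
$$
\sum_i\frac{g_i\delta_i}{1+g_it}=e_k\sum_i\theta_i-ke_k=0 .
$$
By (13), as $g_i$ increases, $\delta_i$ changes sign at most once, from plus to minus. Multiplying the terms by the increasing function $1+g_it$ therefore gives $\sum g_i\delta_i\le0$. Multiplying them by the decreasing function $t+1/g_i$ gives $\sum\delta_i\ge0$. These inequalities read
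$$
t(k+1)e_{k+1}\le ke_k,\qquad t(N-k)e_k\ge(N-k+1)e_{k-1},
$$
that is, $\mu_k\le\mu(k)\le\mu_{k+1}$. Together with the endpoint values this proves the lemma. ∎

We now let $N\to\infty$. The Laguerre–Pólya class enters through the following observation.

**Lemma 5.** *Let $n,L\to\infty$, and let $a_i=\frac Ln(1-\rho_i)$ for real $\rho_1,\dots,\rho_n$. Suppose that $\prod_i(1-a_is)\to\Phi(s)$ locally uniformly in $\mathbb C$. If $0\le j\le n$ and $j/L\to s\in[0,\infty)$, then $e_j(\rho)/\binom nj\to\Phi(s)$.*

*Proof.* Expanding in powers of $\rho_i-1$ gives
$$
\frac{e_j(\rho)}{\binom nj}=\sum_{m=0}^j\frac{j(j-1)\cdots(j-m+1)}{n(n-1)\cdots(n-m+1)}\Big(\frac nL\Big)^m e_m(-a).
$$
The coefficient of $e_m(-a)$ lies in $[0,(j/L)^m]$ and tends to $s^m$. The numbers $e_m(-a)$ tend to the Taylor coefficients of $\Phi$. By Cauchy's estimates they are uniformly $O(R^{-m})$ for every fixed $R$, so dominated convergence applies. ∎

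Given a real reference index $\kappa_N$, define the rescaled profile
$$
Y_N(\lambda)=L\big[\mu(\kappa_N+L\lambda)+\ln r^2\big]. \tag{19}
$$
We set $Y_N=-\infty$ where $\kappa_N+L\lambda<0$, and $Y_N=+\infty$ where $\kappa_N+L\lambda>N$. These functions are non-decreasing. By Helly's selection theorem, the hypothesis of the next theorem therefore holds along a subsequence of *any* sequence of matrices $\hat G>0$ and windows.

**Theorem 1.** *Let $\hat G>0$ and $L\to\infty$. Suppose that $Y_N$ converges almost everywhere to a non-decreasing function $Y:\mathbb R\to[-\infty,\infty]$. Let $J$ be the interior of the set where $Y$ is finite, and define $S$ by (5).*

*If $J$ is empty, the mean number of points of $\Xi_N$ in each compact subset of $S$ tends to zero. Otherwise:*

*(a) The endpoints of $J$ are $\lim(-\kappa_N/L)$ and $\lim(N-\kappa_N)/L$.*

*(b) On $J$ one has $Y=-\Psi'/\Psi$, where $\Psi$ is in the Laguerre–Pólya class and is positive on $J$.*

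*(c) On $S$, the process $\Xi_N$ converges in distribution to $\Xi_{\Psi,J}$, and its correlation measures converge vaguely to (6). Unless $\Psi$ is an exponential, they converge in total variation on compact sets.*

*Proof.* Replacing $\hat G$ by $\hat G/r^2$, we take $r=1$. Write $\lambda(k)=(k-\kappa_N)/L$ and $\eta_k=LW_k$. By Lemma 4,
$$
Y_N(\lambda(k-1))\le L\mu_k\le Y_N(\lambda(k)). \tag{20}
$$
In the first two steps we assume that $J$ is non-empty.

*Step 1: the limiting profile.* Define $\Psi=\exp(-\int Y)$ on $J$, using any primitive. If $\lambda(k)\to\lambda\in J$ and $\lambda(l)\to\lambda'\in J$, then (20) and bounded convergence give
$$
E_l/E_k\to\Psi(\lambda')/\Psi(\lambda). \tag{21}
$$
If instead $l\le N$ and $\lambda'>\sup J$, then $E_l/E_k\to0$.

Fix $p<q$ in $J$. For $\lambda(k)\in[p,q]$ the increasing numbers $\mu_k$ are $O(1/L)$, and there are of order $L$ such indices. So there is an $m$ with $\lambda(m)\in[p,q]$ and
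$$
\mu_{m+1}=O(L^{-1}),\qquad\mu_{m+2}-\mu_{m+1}=O(L^{-2}).
$$
Put $n=N-m$, which is at least a positive constant times $L$. By Rolle's theorem,
$$
\frac{Q^{(m)}(t)}{Q^{(m)}(0)}=\sum_{j=0}^n\binom nj\frac{E_{m+j}}{E_m}\,t^j=\prod_{i=1}^n(1+\rho_it)
$$
with $\rho_i>0$. For $a_i=\frac Ln(1-\rho_i)$ we find
$$
\sum_ia_i=L(1-e^{-\mu_{m+1}})=O(1),
$$
$$
\sum_{i\ne j}a_ia_j=L^2\,\frac{n-1}n\Big[(1-e^{-\mu_{m+1}})^2+e^{-2\mu_{m+1}}(e^{\mu_{m+1}-\mu_{m+2}}-1)\Big]=O(1).
$$
Hence $\sum a_i^2=O(1)$. Since
$$
\Big|\prod_i(1-a_is)\Big|\le\exp\Big(|s|\,\Big|\sum a_i\Big|+\tfrac12|s|^2\sum a_i^2\Big),
$$
these polynomials converge along a subsequence to a function $\Phi$ of the Laguerre–Pólya class, with $\Phi(0)=1$.

We may also assume that $\lambda(m)\to\lambda_0$ and $(N-\kappa_N)/L\to b\in[\sup J,\infty]$. By Lemma 5, $E_l/E_m\to\Phi(\lambda'-\lambda_0)$ whenever $\lambda(l)\to\lambda'\in(\lambda_0,b)$. A non-zero entire function cannot vanish on an interval, so $b=\sup J$. This applies to every subsequence, which proves (a) for the right endpoint. The substitution $\hat G\to\hat G^{-1}$ changes $\mu(\kappa)$ into $-\mu(N-\kappa)$ and gives the left endpoint.

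By (21), $\Psi(\lambda)=\Psi(\lambda_0)\Phi(\lambda-\lambda_0)$ on $(q,\sup J)$. As $q\in J$ is arbitrary, the identity theorem gives (b).

*Step 2: asymptotic independence.* Let $\lambda_1,\dots,\lambda_n,\lambda_1',\dots,\lambda_n'$ be distinct points of $J$, with $n$ now fixed. Choose integers with $\lambda(k_i)\to\lambda_i$ and $\lambda(l_i)\to\lambda_i'$. Lemmas 2 and 3 give
$$
\mathbb E\exp\sum_i\frac{l_i-k_i}L\,\eta_{k_i}
=\prod_i\frac{E_{k_i}}{E_{l_i}}\cdot\frac{\det\big[C(l_i,k_j)/(\lambda(l_i)-\lambda(k_j))\big]}{\det\big[1/(\lambda(l_i)-\lambda(k_j))\big]}. \tag{22}
$$
By (14) and (20), $C(l_i,k_j)=1+O(1/L)$. The Cauchy determinant in the denominator has a non-zero limit. Hence (22) tends to $\prod_i\Psi(\lambda_i)/\Psi(\lambda_i')$.

The vectors $(\lambda_i'-\lambda_i)_{i\le n}$ obtained in this way are dense in the open box $\prod_i(J-\lambda_i)$, which contains the origin. The moment generating functions of $(\eta_{k_1},\dots,\eta_{k_n})$ are positive and convex. They are therefore locally bounded and equicontinuous in the box, and converge throughout it. It follows that
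$$
(\eta_{k_1},\dots,\eta_{k_n})\ \Longrightarrow\ w_{\lambda_1}\otimes\dots\otimes w_{\lambda_n}. \tag{23}
$$

*Step 3: distant indices.* Let $I=[y_-,y_+]\subset(Y(-\infty),Y(+\infty))$. Choose $q$ and $\varepsilon>0$ with $Y_N(q)>y_++\varepsilon$ for large $N$. Let $l$ be the least integer with $\lambda(l-1)\ge q$; necessarily $l\ge1$. For $l<k\le N$, Markov's inequality, (14) and (20) give
$$
\mathbb P(\eta_k\le y_+)\le e^{(k-l)y_+/L}H(l,k)\le\exp\Big(\frac{(k-l)y_+}L-\sum_{j=l}^{k-1}\mu_j\Big)\le e^{-\varepsilon(k-l)/L}.
$$
Similarly, reducing $\varepsilon$ if necessary, choose $p$ with $Y_N(p)<y_--\varepsilon$. Let $l$ now be the greatest integer with $\lambda(l)\le p$, so that $l\le N$. For $1\le k<l$,
$$
\mathbb P(\eta_k\ge y_-)\le\exp\Big(-\frac{(l-k)y_-}L+\sum_{j=k+1}^l\mu_j\Big)\le e^{-\varepsilon(l-k)/L}.
$$
Thus, uniformly in $k$ and large $N$,
$$
\mathbb P(\eta_k\in I)\le\mathrm{const}\cdot e^{-\varepsilon|\lambda(k)|}. \tag{24}
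$$

If $Y=+\infty$ near a point $\lambda$, the first estimate applies with some $q<\lambda$ and arbitrarily large $\varepsilon$. Hence $\mathbb P(\eta_k\in I)\to0$ when $\lambda(k)\to\lambda$. The second estimate gives the same conclusion if $Y=-\infty$ near $\lambda$.

*Step 4: the correlation measures.* Let $f$ be continuous and compactly supported in $S^n$. In the coordinates (2), the right side of (9) is
$$
\frac1{n!\,L^n}\sum_{k_1,\dots,k_n\ \mathrm{distinct}}\mathbb E\int f(\zeta_1,\dots,\zeta_n)\,\Big|\det\big(e^{\mathrm i[\lambda(k_i)-\lambda(k_j)]\zeta_i}\big)\Big|^2\prod_i\frac{dx_i}{2\pi}, \tag{25}
$$
where $\zeta_i=x_i+\mathrm i\eta_{k_i}/2$. Write $L^{-n}\sum$ as an integral over $(\lambda_1,\dots,\lambda_n)\in\mathbb R^n$, with $k_i=\lceil\kappa_N+L\lambda_i\rceil$.

By (10) and (24), the integrand has an integrable majorant. By Step 3 it tends to zero almost everywhere outside $J^n$. This settles the case of empty $J$.

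Inside $J^n$ we use (23). The factors $|e^{\mathrm i\lambda_i\zeta_i}|^2=e^{-\lambda_iy_i}$ cancel the factors $e^{\lambda_iy_i}$ in $w_{\lambda_i}$. So (25) tends to
$$
\int f(\zeta)\Big[\frac1{n!}\int_{J^n}\big|\det(e^{-\mathrm i\lambda_j\zeta_i})\big|^2\prod_j\frac{\Psi(\lambda_j)\,d\lambda_j}{2\pi}\Big]\prod_idx_i\,w(dy_i).
$$
By Andréief's identity, the bracket equals $\det[K(\zeta_i,\zeta_j)]$.

The kernel $K$ is continuous and positive semidefinite on $S$. By Hadamard's inequality, the limiting factorial moments of the count in a compact set grow at most exponentially. The method of moments then gives a unique limiting process and convergence in distribution.

It remains to prove convergence in total variation. Comparing (7) with the Harish-Chandra–Itzykson–Zuber integral [21] shows that $h$ is proportional to the law of the diagonal of $-\hat U^\dagger(\ln\hat G)\hat U$. For distinct $g_j$, the eigenvalues of the corners of this matrix are uniformly distributed on a convex polytope [22], and the diagonal is a linear function of them. By Prékopa's theorem [23], $h$ is log-concave. This persists for coinciding $g_j$ by continuity. The laws on the left of (23) are therefore log-concave as well.

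If log-concave laws converge weakly to a law with a density, then they eventually have densities, and these converge in $L^1$ [24]. So when $w$ has a density, the argument above is uniform over measurable $|f|\le1$ with a given compact support. ∎

In many cases $\Psi$ can be read off from a characteristic polynomial.

**Theorem 2.** *Let $\hat G\ge0$, $L\to\infty$ and $N/L\to b\in(0,\infty]$. Suppose that, locally uniformly in $\mathbb C$,*
$$
\det\Big[1-\lambda\,\frac LN\Big(1-\frac{\hat G}{r^2}\Big)\Big]\to\Psi(\lambda). \tag{26}
$$
*Then $\Psi>0$ on $J=(0,b)$, and $\Xi_N$ converges in distribution to $\Xi_{\Psi,J}$ on $S$.*

*Proof.* Take $r=1$. The polynomials in (26) have only real zeros, none of them in $[0,N/L)$. By Hurwitz's theorem, $\Psi>0$ on $[0,b)$.

Suppose first that $\hat G>0$. Lemma 5 gives $\mu_1+\dots+\mu_k=-\ln E_k\to-\ln\Psi(\lambda)$ when $k/L\to\lambda\in J$. These partial sums are convex in $k$, so the slopes $L\mu_k$ converge to $-\Psi'(\lambda)/\Psi(\lambda)$. By (20), Theorem 1 applies with $\kappa_N=0$.

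A singular $\hat G$ may be replaced by $\hat G+\epsilon_N$. Eigenvalues depend continuously on the matrix, uniformly in $\hat u$. So if $\epsilon_N$ is small enough, the replacement changes neither (26) nor any limit in distribution of $\Xi_N$. ∎

We can now prove the classification.

**Theorem 3.**

*(a) Let $\hat G\ge0$, $r>0$ and $L\to\infty$ be arbitrary. Suppose that $\Xi_N$ converges in distribution on $\mathbb C$ to a locally finite point process that is not almost surely empty. Then the limit is $\Xi_{\Psi,J}$ for an admissible pair with $S=\mathbb C$.*

*(b) For every admissible pair there are invertible contractions (1) and windows (2) such that $\Xi_N\to\Xi_{\Psi,J}$ on $S$.*

*(c) Two admissible pairs give the same process if and only if they differ by a translation of $\lambda$ and a positive constant factor in $\Psi$.*

*Proof.* (a) As in the previous proof, we may assume $\hat G>0$. Choose $\kappa_N\in[0,N]$ so that $Y_N\le0$ on the negative half-line and $Y_N\ge0$ on the positive one. Pass to a subsequence along which $Y_N\to Y$. By Theorem 1 it suffices to show that $Y(\pm\infty)=\pm\infty$.

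Suppose that $c=Y(+\infty)$ is finite; the other case is symmetric. Then $J\supset(0,\infty)$. As $\lambda\to\infty$, the moment generating function $\exp\int_\lambda^{\lambda+s}Y$ of $w_\lambda$ tends to $e^{cs}$. So there is a $q$ such that $w_\lambda((c-1,c+1))>0.99$ for all $\lambda\ge q$.

Fix $R\ge2$, and apply (23) with $n=1$ to the indices with $\lambda(k)\in[q,q+R]$. By Markov's inequality, for large $N$ there is probability at least $0.9$ that $RL/2$ or more of the $\eta_k$ lie in $(c-1,c+1)$. The same is then true of the widths $y$ of the eigenvalues.

Condition on such a set of moduli, and count the points with $|x|\le\pi$ and $|y-c|<1$. By the remark following (10), this count has mean $\nu\ge R/2$ and second moment at most $\nu+2\nu^2\le3\nu^2$. By the Paley–Zygmund inequality, it is at least $R/4$ with conditional probability at least $1/12$. Since $R$ is arbitrary, the number of points in a fixed rectangle is not tight. This contradicts the assumed convergence.

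(b) Take $p<q$ in $J$. The function $\Psi(p+s)/\Psi(p)$ is a locally uniform limit of polynomials $\prod_{i\le N}(1-a_is)$ with real $a_i$, some of which may be zero. For large $N$ these have no zeros in $[0,q-p]$, so the numbers $g_i=1-(q-p)a_i$ are positive.

Put $r=1$, $L=N/(q-p)$ and $\kappa_N=-pL$. The proof of Theorem 2 shows that $Y_N\to-\Psi'/\Psi$ on $(p,q)$, while $Y_N$ is infinite outside $[p,q]$. Now let $(p,q)$ increase to $J$ sufficiently slowly with $N$, and apply Theorem 1. Multiplying $\hat G$ and $r^2$ by a common factor makes $\hat A$ a contraction.

(c) The two operations leave (6) unchanged. Conversely, if $w$ is an atom, the process lies on a line and has linear density $|J|/2\pi$. The line and the density determine the pair up to these operations.

Otherwise put $\chi(s)=\int_J\Psi(\lambda)e^{\lambda s}d\lambda$. The density of the two-point measure relative to the product of the one-point measures is continuous. At two points with equal widths $y$ and separation $x$, it equals
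$$
1-\frac{|\chi(y+\mathrm ix)|^2}{\chi(y)^2}=x^2(\ln\chi)''(y)+O(x^4).
$$
The process therefore determines $(\ln\chi)''$ on a set of positive measure. By analyticity it determines $\chi$ up to a factor $Ce^{as}$. Uniqueness of the Laplace transform finishes the proof. ∎

The classification explains why Ginibre statistics is so common. If $\kappa_N$ and $N-\kappa_N$ are both much larger than $L$, Theorem 1(a) forces $J=\mathbb R$ for any non-empty limit. By (3), a Laguerre–Pólya function without real zeros is a Gaussian or an exponential, and on $\mathbb R$ only the Gaussian is admissible. The exact criterion is as follows.

**Theorem 4.** *Let $\hat G>0$ and $r>0$ depend arbitrarily on $N$. There is a magnification $L\to\infty$ for which $\Xi_N$ converges in distribution to the bulk Ginibre process of density $1/\pi$ if and only if $r^2=e^{-\mu(\kappa_N)}$ for large $N$, with $\kappa_N\in(0,N)$ and*
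$$
V(\kappa_N)\to\infty,\qquad D(\kappa_N)\to\infty .
$$
*In that case $L^2\sim V(V+D)/D$.*

*Proof.* Since $d\theta_i/d\kappa=\theta_i(1-\theta_i)/V$, we have $|V'|\le1$ and
$$
|D'|=\frac2V\Big|\sum_i(\theta_i-\kappa/N)^2(1-\theta_i-\kappa/N)\Big|\le\frac{2D}V .
$$
Also $|(V+D)'|\le1$. For non-scalar $\hat G$, formula (18) then gives $|(\ln\mu')'|\le4/V$.

Note that $V\le\min(\kappa,N-\kappa)$. So if $L/V\to0$ at some $\kappa$, then $V$ and $\mu'$ change only by factors $1+o(1)$ within distance $O(L)$ of that $\kappa$. Moreover, (18) can be written as
$$
\frac1{\mu'V^2}=\frac1V+\frac1D . \tag{27}
$$

Suppose that $V,D\to\infty$, and put $L=\mu'(\kappa_N)^{-1/2}$. Then $L^2\ge V\to\infty$, and $L/V\to0$ by (27). Hence $Y_N(\lambda)\to\lambda$. Theorem 1 gives $\Psi=e^{-\lambda^2/2}$ and $J=\mathbb R$, so $w$ is the standard normal law. With respect to area in $\zeta$, and up to phases that cancel in determinants, (6) then has the Ginibre kernel $\pi^{-1}\exp(\zeta\overline{\zeta'}-|\zeta|^2/2-|\zeta'|^2/2)$.

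Conversely, suppose that the limit is Ginibre, and choose $\kappa_N$ as in the proof of Theorem 3(a). By that proof and Theorem 3(c), every subsequential limit of $Y_N$ is a translate of the function $\lambda$. The sign condition on $Y_N$ forces $Y_N(\lambda)\to\lambda$.

By Theorem 1(a), $\min(\kappa_N,N-\kappa_N)/L\to\infty$. In particular, $\kappa_N\in(0,N)$ and $Y_N(0)=0$ for large $N$. By the mean value theorem, $L^2\mu'\to1$ at some point of $[\kappa_N,\kappa_N+L]$. At that point $L/V=L\mu'+L/(V+D)\to0$. Both relations then hold at $\kappa_N$ too, and (27) gives $V,D\to\infty$. ∎

For example, suppose that the empirical distribution of the $g_i$ converges weakly to a probability law on $(0,\infty)$ other than a point mass, and that $\kappa_N/N$ has a limit in $(0,1)$. Then $V$ and $D$ are of order $N$. The bulk of the single ring therefore has Ginibre correlations, with no condition on moments or on the extreme singular values.

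Nothing new appears when the system passes through several independent chaotic maps in each period.

**Theorem 5.** *Let $\hat A=\hat u_1\sqrt{\hat G_1}\cdots\hat u_P\sqrt{\hat G_P}$, with independent Haar unitaries, deterministic $\hat G_j>0$, and $P$ depending arbitrarily on $N$. Then Theorems 1 and 3(a) hold, with $\mu$ equal to the sum of the functions (17) of the factors.*

*Proof.* Conjugation by an independent Haar unitary makes $\hat A$ equal in law to a product of independent bi-unitarily invariant matrices. Successive QR decompositions from the right show that its vector $W$ is the sum of the independent vectors $W$ of the factors. Thus Lemma 1 holds with $h$ equal to the convolution of the individual measures, which is again symmetric and log-concave.

Define $E_k$ and $C(l,k)$ as products over the factors, and $\mu_k$ as the sum. Then (14) and Lemma 4 remain valid. Step 1 requires that $\sum_k\binom NkE_kt^k$ have only negative zeros. By the Schur–Szegő composition theorem [25], this property is preserved under termwise multiplication of the sequences $E_k$.

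In (22), the ratio of determinants becomes a product of $P$ such ratios. The $j$-th is $1+O(\Delta_j)$, uniformly in $j$, where $\Delta_j\ge0$ is the increase of the $j$-th sequence $\mu_k$ between the least and the greatest index involved. Since $\sum_j\Delta_j=O(1/L)$, the product tends to $1$. The remaining arguments are unchanged. ∎

We return finally to the open map (1). Write $\bar T=N^{-1}\operatorname{Tr}\hat T$ and $\tau=\operatorname{Tr}(\hat T-\bar T)^2$, and order the transmission coefficients decreasingly.

**Corollary.** *Let $0\le\hat T\le1$ and $\bar T\to0$.*

*(i) Suppose that $T_c\to T_c^*$ for every $c$, and that $\tau\to\gamma+\sum_cT_c^{*2}<\infty$. For $r^2=1-\bar T$ and $L=N$, the limit is $\Xi_{\Psi,(0,1)}$ with*
$$
\Psi(\lambda)=e^{-\gamma\lambda^2/2}\prod_c(1-T_c^*\lambda)\,e^{T_c^*\lambda}. \tag{28}
$$

*(ii) If $\tau\to\infty$, then for $r^2=1-\bar T$ and $L=Nr^2/\sqrt\tau$ the limit is the Ginibre edge process.*

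*(iii) Suppose that $\hat T<1$ and $\kappa_N/N\to\beta\in(0,1)$. The bulk Ginibre limit occurs at $r^2=e^{-\mu(\kappa_N)}$ if and only if $\tau\to\infty$.*

*Proof.* In (i) and (ii), the polynomial (26) is $\prod_i(1-a_i\lambda)$ with $a_i=L(T_i-\bar T)/(Nr^2)$. Since $\sum a_i=0$, it equals $\prod_i(1-a_i\lambda)e^{a_i\lambda}$. For bounded $\lambda$, a factor with small $a_i$ is $\exp(-a_i^2\lambda^2/2+O(|a_i|^3))$.

In (i), the first $m$ factors converge for each $m$, and the remaining $a_i$ are uniformly small when $m$ and $N$ are large. This gives (28). In (ii), $\sum a_i^2=1$, $\max|a_i|\to0$ and $N/L\to\infty$. Also $L\to\infty$, because $\tau\le N$. Theorem 2 applies in both cases.

In (iii), the assumption $\bar T\to0$ gives $t\to\beta/(1-\beta)$ and $V\sim N\beta(1-\beta)$. The maps $g\mapsto gt/(1+gt)$ are then uniformly bi-Lipschitz on $[0,1]$. So $D=\frac1{2N}\sum_{i,j}(\theta_i-\theta_j)^2$ lies between two positive constant multiples of $\tau$, and Theorem 4 applies. ∎

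Strong overlap of the resonances, $\sum_cT_c\gg1$, is therefore not enough for Ginibre statistics. Take $M=o(N)$ equal channels with $MT\to\infty$ and $MT^2\to\gamma<\infty$. The limit is the process of [5] if $\gamma>0$, and the sine process if $\gamma=0$.

For fixed $M$ and $T_c$, Theorem 2 with $r=1$ and $L=N$ gives $\Psi(\lambda)=\det(1-\lambda\hat T)$. Then $w$ is the Porter–Thomas law of $\sum_cT_c\xi_c$. The substitutions $\lambda\to(1-\lambda)/2$ and $y\to2y$ turn (6) into the final formula of [1].
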